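# Hyperbolic Uncoupled Dynamics Rarely Lead to Nash Equilibrium in Large Gaussian Games with Strong Interactions

Claude

*Autonomous unpublished manuscript*

A dynamic is uncoupled if each player adjusts his strategy without reference to the payoff functions of the others. Sergiu Hart and Andreu Mas-Colell (2003) showed that no smooth uncoupled dynamic makes the Nash equilibrium a hyperbolic attractor in every game where it is unique. Their proof rests on two carefully built games. Might a well-designed uncoupled dynamic still succeed in *most* games?

We answer this question for a many-player version of their first example. Each of $N$ players chooses a number and wants to match an affine function of the others' choices. The slopes are independent centered Gaussians with variance $\sigma^2/N$, and the location of the equilibrium is drawn independently of them. There is a sharp threshold. If $\sigma<1$, the best-reply dynamic converges with probability tending to one, as is well known. If $\sigma>1$, we show that *every* smooth uncoupled dynamic on the strategy space makes the equilibrium a hyperbolic attractor with probability tending to zero. When the players' speeds of adjustment are not extremely far apart, we also find the smallest attainable fraction of unstable directions: it is $\frac12(1-1/\sigma)^2$.

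The failure comes from lack of information. Almost every one of these games can be stabilized by someone who knows all the payoffs and merely assigns each player a speed, possibly a negative one. Our players may choose speeds of any sign and size, using everything they know about their own payoffs, and this is not enough. Earlier work on random games and random matrices is discussed in Section V.

## I. The Model

There are $N\ge2$ players, each with strategy set $\mathbb R$. A game is given by an $N\times N$ matrix $B$ with zero diagonal and a point $y\in\mathbb R^N$. The payoff of player $i$ is
$$u^i(x)=-\bigl(x^i-\xi^i(x^{-i})\bigr)^2,\qquad \xi^i(x^{-i})=y^i+\sum_{j\ne i}B_{ij}(x^j-y^j).$$
Put $K=I-B$, and write $B_i$ and $K_i$ for the rows of $B$ and $K$. To know $u^i$ is to know the pair $(B_i,K_iy)$.

The game is drawn at random. The entries $B_{ij}$, $i\neq j$, are independent Gaussians with mean $0$ and variance $\sigma^2/N$. The point $y$ is independent of $B$ and has an arbitrary density. Almost surely $K$ is invertible, and then $y$ is the unique (pure) Nash equilibrium, and it is strict.

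An **uncoupled** dynamic is a system
$$\dot x^i=F^i(x;u^i),\qquad i=1,\dots,N,$$
where $F^i$ is $C^1$ in $x$ and jointly Borel measurable. It may depend on $N$, on $\sigma$, and on the distribution of $y$. Let $J$ be the Jacobian matrix of $F$ at $y$. We say that $F$ **stabilizes** the game if $F(y)=0$ and all eigenvalues of $J$ have negative real parts. It is **Nash-convergent** for the game, in the sense of Hart and Mas-Colell, if in addition every solution converges to $y$.

THEOREM 1: *Let $N\to\infty$ with $\sigma$ fixed.*

*(i) If $\sigma<1$, the probability that the best-reply dynamic $\dot x^i=\xi^i(x^{-i})-x^i$ is Nash-convergent tends to $1$.*

*(ii) If $\sigma>1$, the supremum over all uncoupled dynamics of the probability of stabilizing the game tends to $0$.*

Call $d_i:=-\partial F^i(y;u^i)/\partial x^i$ the **speed** of player $i$. Let $U$ be the fraction of the eigenvalues of $J$ that have positive real part.

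THEOREM 2: *There is a constant $\gamma>0$ such that the following holds for every $\sigma>1$. Consider the uncoupled dynamics for which, almost surely, $F(y)=0$ and $\exp(-N^\gamma)\le|d_i|\le\exp(N^\gamma)$ for all $i$. Uniformly over these dynamics,*
$$\mathbb P\Bigl(U<\tfrac12(1-1/\sigma)^2-\varepsilon\Bigr)\to0\quad\text{for every }\varepsilon>0 .$$
*The constant is best possible: for the dynamic $\dot x^i=N^{-i/N}(\xi^i(x^{-i})-x^i)$, the fraction $U$ converges in probability to $\frac12(1-1/\sigma)^2$.*

Theorem 1(i) is classical. Z. D. Bai and Y. Q. Yin (1986) prove that a matrix $\tilde B$ with independent $\mathcal N(0,\sigma^2/N)$ entries satisfies $\limsup\|\tilde B^k\|\le(k+1)\sigma^k$ almost surely, for each fixed $k$. Deleting the diagonal changes $\tilde B$ by $o(1)$ in norm. So if $\sigma<1$, then with high probability[1] $\|B^k\|<1$ for a suitable $k$, and the linear system $\dot x=(B-I)(x-y)$ is stable. The case $k=1$ shows that, for every $\sigma$, the event
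$$\Omega:=\{\|B\|\le3\sigma\}$$
has high probability.

From now on $\sigma>1$. The first step adapts an argument of Hart and Mas-Colell (2003, Section II).

LEMMA 3: *Let $F$ be uncoupled. Almost surely, if $F(y)=0$ then $J=-DK$, where $D=\operatorname{diag}(d_i)$.*

PROOF:
Fix $B_i$ and a number $b$. All points $y$ of the hyperplane $\{K_iy=b\}$ give player $i$ the same payoff function $u^i$. Restrict $F^i(\cdot\,;u^i)$ to this hyperplane. By the implicit function theorem, the points where the restriction vanishes but its gradient does not form a null subset of the hyperplane. By Fubini's theorem, almost surely $F^i(y;u^i)=0$ implies that $\nabla F^i(y;u^i)$ is a multiple of $K_i$. Since $K_{ii}=1$, the multiple is $-d_i$. □

Now condition on $y$. The distribution of $B$ is unchanged, and $d_i$ becomes a function of $B_i$ alone. A zero speed makes $J$ singular, so for Theorem 1(ii) we may replace any zero speed by $1$. Define a **speed rule** to be a list of Borel functions $d_i=d_i(B_i)\in\mathbb R\setminus\{0\}$. Theorem 1(ii) then follows from:

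PROPOSITION 4: *Let $\mathcal S$ be the event that $-DK$ has no eigenvalue with positive real part. For every sequence of speed rules, $\mathbb P(\mathcal S)\to0$.*

We need some notation and a few estimates. Write $\langle\cdot\rangle$ for an average over the players, and $e_i$ for the $i$th unit vector. For $z\in\mathbb C$ put
$$a_i(z)=1+z/d_i,\qquad A(z)=K+zD^{-1}=\operatorname{diag}(a_i(z))-B,\qquad G(z)=A(z)^{-1}.$$
The eigenvalues of $-DK$ are the zeros of $\det A(z)$. We will compare $L(z):=N^{-1}\log|\det A(z)|$ with
$$\Phi(z):=\max_{t\ge0}\Psi(z,t),\qquad \Psi(z,t):=\tfrac12\bigl\langle\log(t+|a_i(z)|^2)\bigr\rangle-\frac{t}{2\sigma^2}.$$
The unique maximizer $t(z)\in[0,\sigma^2]$ is the least $t\ge0$ such that
$$\sigma^2\bigl\langle(t+|a_i(z)|^2)^{-1}\bigr\rangle\le1.\tag{1}$$

LEMMA 5: *There is an absolute constant $\gamma>0$ with the following property. Take any speed rule and any complex $z_0\neq0$, and let $z$ be uniform on the segment $[z_0,2z_0]$, independently of $B$. Then:*

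*(i) $\mathbb P(\Omega\text{ and }\|G(z)\|>M)\le CN^2M^{-1/8}$ for all $M>0$;*

*(ii) $\mathbb E\bigl[\mathbf 1_\Omega\,|L(z)-\Phi(z)|\bigr]\le CN^{-2\gamma}$.*

The proof is in the Appendix. We also use the fact that a real Gaussian variable $Y$ satisfies[2]
$$\mathbb P(|Y|\le h)\le 2h/\max\{|\mathbb EY|,\operatorname{sd}(Y)\}.\tag{2}$$
In particular, for each fixed real vector $x\ne0$,
$$\mathbb P\bigl(|K_ix|\le h|x|/\sqrt N\bigr)\le3h.\tag{3}$$

Fix $\beta>0$ with $(1-4\beta)\sigma^2>1$. Let $\mu(\theta)$ be the expected fraction of players with $|d_i|<\theta$. The speeds are independent, so the actual fraction has standard deviation at most $N^{-1/2}$. Call a speed rule **crowded** if, for some $\theta>0$,
$$\mu(\theta)\le\beta\quad\text{and}\quad\mu(2\theta)-\mu(\theta)\ge(\log N)^{-2},\tag{4}$$
and **spread out** otherwise. It suffices to prove Proposition 4 for each kind of rule separately, which we do in the next two sections.

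---

[1] That is, with probability tending to $1$ as $N\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

[2] The density of $Y$ is at most $1/(2\operatorname{sd}(Y))$ everywhere, and at most $1/(4x)$ at distance $x$ from the mean.

---

## II. Crowded Speeds

On $\mathcal S$ the function $L$ is harmonic in the right half-plane. We show that $\Phi$ is too far from harmonic for this to be likely.

Let $\theta$ satisfy (4). With high probability, a fraction at least $1-2\beta$ of the players have $|d_i|\ge\theta$, and a fraction at least $\frac12(\log N)^{-2}$ have $\theta\le|d_i|<2\theta$. Assume that both hold. Choose $\varepsilon\in(0,1)$ with $(1-2\beta)\sigma^2\ge(1+\varepsilon)^2+\varepsilon$. By (1), $t(z)\in[\varepsilon,\sigma^2]$ whenever $|z|\le\varepsilon\theta$. For all such $z$ and all $t\in[\varepsilon,\sigma^2]$, the Laplacian of $\Psi$ in $z$ satisfies
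$$\Delta\Psi(z,t)=\Bigl\langle\frac{2t}{d_i^2\,(t+|a_i(z)|^2)^2}\Bigr\rangle\ge\frac{c}{\theta^2(\log N)^2}.$$

Put $h=\varepsilon\theta/5$. Independently of $B$, draw $z$ uniformly from the disk with center $3h$ and radius $h$, and then $z'$ uniformly from the circle with center $z$ and radius $h$. Since $\Phi(z')\ge\Psi(z',t(z))$ and $\Phi(z)=\Psi(z,t(z))$, the bound on the Laplacian gives
$$\mathbb E[\Phi(z')-\Phi(z)\mid B]\ge c(\log N)^{-2}.$$
On $\mathcal S$, the mean value property gives $\mathbb E[L(z')-L(z)\mid B]=0$, and therefore
$$\mathbb E\bigl[\,|L(z)-\Phi(z)|+|L(z')-\Phi(z')|\;\big|\;B\bigr]\ge c(\log N)^{-2}.\tag{5}$$

Both $z$ and $z'$ have modulus in $[h,8h]$ and density at most $1/(\pi h^2)$. Integrating Lemma 5(ii) in polar coordinates, we find that the left side of (5), multiplied by $\mathbf 1_\Omega$, has expectation at most $CN^{-2\gamma}$. Markov's inequality yields $\mathbb P(\mathcal S)\to0$. This proves Proposition 4 for crowded rules.

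## III. Spread-Out Speeds

On $\mathcal S$ the polynomial $p(z):=\det(zI+DK)$ is positive for every real $z>0$. We will evaluate it at $n$ widely separated points, and show that positivity requires one player's row to get many nearly independent signs right.

Fix an integer $n$. For each **level** $k=1,\dots,n$, let $\theta_k$ be the largest $\theta$ with $\mu(\theta)\le\beta(n+1-k)/(2n)$. Since (4) fails, doubling $\theta$ raises $\mu$ by less than $(\log N)^{-2}$ as long as $\mu\le\beta$. Hence both $\mu(\theta_k)$ and $\mu(N^{60}\theta_k)$ equal $\beta(n+1-k)/(2n)+o(1)$.

Call player $i$ **frozen** at level $k$ if $|d_i|<\theta_k$, **fast** if $|d_i|\ge N^{60}\theta_k$, and **intermediate** otherwise. With high probability:

- at least $(1-\beta)N$ players are fast at all levels;
- at each level, $o(N)$ players are intermediate;
- for $k<k'$, at least $\beta N/(3n)$ players are frozen at level $k$ and fast at level $k'$.

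By Lemma 5(i) there are nonrandom numbers $z_k\in[N^{30}\theta_k,2N^{30}\theta_k]$ such that $\|G(z_k)\|\le N^{20}$ with high probability. Let $A^k$ be the real matrix with rows
$$A^k_i=\begin{cases}e_i^\top&\text{if $i$ is frozen at level $k$,}\\ K_i+(z_k/d_i)\,e_i^\top&\text{if $i$ is intermediate,}\\ K_i&\text{if $i$ is fast.}\end{cases}$$
Row $i$ depends only on $B_i$.

LEMMA 6: *With high probability, $A^k$ is invertible and $p(z_k)$ has the sign of $\det A^k\cdot\prod d_i$, where the product is over the players who are not frozen at level $k$.*

PROOF:
Let $W$ be diagonal, with $W_{ii}=z_k/d_i$ for frozen players and $W_{ii}=1$ for the others. Put $\tilde A=W^{-1}A(z_k)$ and $G=G(z_k)$. On $\Omega$ we have $\|\tilde A-A^k\|\le CN^{-30}$. Since $z_kGD^{-1}=I-GK$, with high probability
$$\|\tilde A^{-1}\|=\|GW\|\le\|G\|+\|I-GK\|\le CN^{20}.$$
So the segment from $\tilde A$ to $A^k$ contains no singular matrix. Finally, $p(z_k)=\det(DW)\det\tilde A$, and $d_iW_{ii}=z_k>0$ for frozen players. □

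Given a level $k$ and a set $T$ of players, let $P_T$ be the orthogonal projection onto
$$\{x\in\mathbb R^N:A^k_ix=0\text{ for all }i\notin T\}.$$
It does not depend on the rows $B_i$ with $i\in T$. Its range increases with $T$, and its rank is $|T|$ when $A^k$ is invertible. Write $T+i$ for $T\cup\{i\}$. The next lemma is where $\sigma>1$ is essential.

LEMMA 7: *There is a constant $C_0=C_0(\sigma)$, and for each $\rho\in(0,1)$ a constant $M=M(\rho,\sigma)$, with the following property. Fix a level $k$ and an integer $\ell\geq1$. Uniformly over sets $T$ of $\ell$ players, with probability at least $1-C/\ell-o(1)$:*

*(i) at least $\beta N$ players $i\notin T$ are fast at all levels and satisfy both $|P_{T+i}\,e_i|^2\le C_0\ell/N$ and $|K_iP_{T+i}|^2\le C_0\ell/N$;*

*(ii) fewer than $2\rho N$ players $i\notin T$ are fast at level $k$ and satisfy $|K_iP_{T+i}|^2>M\ell/N$.*

PROOF:
(i) For $i\notin T$ put $f=P_{T+i}\,e_i$ and $g=P_{T+i}B_i^\top$, so that $P_{T+i}K_i^\top=f-g$. Choose $\varepsilon\in(0,\frac12)$ with
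$$(1+\varepsilon)^2\le(1-2\varepsilon)(1-4\beta)\sigma^2.$$
Call $i$ *typical* if
$$\bigl|N|g|^2-\sigma^2\ell\bigr|\le\varepsilon\sigma^2\ell\quad\text{and}\quad N(f\cdot g)^2\le\varepsilon\sigma^2\ell\,|f|^2 .$$
Condition on the rows other than $B_i$, and suppose that $P_{T+i}$ has rank $\ell+1$. Then $N|g|^2/\sigma^2$ has mean in $[\ell,\ell+1]$ and variance at most $2(\ell+1)$, while $N(f\cdot g)^2$ has mean at most $\sigma^2|f|^2$. So $i$ fails to be typical with probability at most $C/\ell$. By Markov's inequality and Lemma 6, with probability at least $1-C/\ell-o(1)$ the matrix $A^k$ is invertible and at least $(1-3\beta)N$ players outside $T$ are typical and fast at all levels.

For such a player, $P_Te_i$ is the component of $f$ orthogonal to $f-g$. If $|f|\ge|g|/\varepsilon$, then
$$|P_Te_i|^2=\frac{|f|^2|g|^2-(f\cdot g)^2}{|f-g|^2}\ge\frac{(1-2\varepsilon)\sigma^2\ell}{(1+\varepsilon)^2N}\ge\frac{\ell}{(1-4\beta)N}.$$
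But $\sum_i|P_Te_i|^2=\ell$, so this happens for at most $(1-4\beta)N$ players. At least $\beta N$ of our players therefore have $|f|<|g|/\varepsilon$. They also have $|g|^2\le2\sigma^2\ell/N$, which gives (i).

(ii) We first claim that there is $\delta=\delta(\rho,\sigma)>0$ such that, with high probability,
$$|uK_{RV}|\ge\delta|u|\quad\text{for all sets }R,V\text{ with }|V|\ge|R|+\rho N\text{ and all }u\in\mathbb R^R.\tag{6}$$
Here $K_{RV}$ is the submatrix with rows $R$ and columns $V$. For a fixed unit row vector $u$, the coordinates of $uK_{RV}$ are independent Gaussians, and all but at most one have variance at least $\sigma^2/(2N)$. Bounding their joint density gives
$$\mathbb P\bigl(|uK_{RV}|\le(2+3\sigma)\delta\bigr)\le(C_\rho\delta)^{|V|-1},$$
where $C_\rho\ge1$ depends only on $\rho$ and $\sigma$. On $\Omega$, a failure of (6) produces such a $u$ in a fixed $\delta$-net of the unit sphere, which can be taken to have at most $(3/\delta)^{|R|}$ points. Summing over the net and over the at most $4^N$ pairs $(R,V)$ gives at most $(12C_\rho)^N\delta^{\rho N-1}$. This tends to $0$ for small $\delta$, proving the claim.

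Now assume (i), (6), $\Omega$, and the other high-probability events above. For $i\notin T$ let
$$b_i=P_{T+i}(A_i^k)^\top/\,|A^k_iP_{T+i}|^2 .$$
These vectors form the dual basis to the rows $A^k_i$, $i\notin T$, within the span of those rows. Hence
$$\sum_{i\notin T}b_iA^k_i=I-P_T,\qquad|b_i|=1/|A_i^kP_{T+i}|.\tag{7}$$
Let $V$ be the set of players who are fast at level $k$. Let $E$ be the set counted in (ii), and suppose that $|E|\ge2\rho N$. Let $R$ be the set of nonfrozen players outside $T\cup E$. Then $|R|\le|V|+o(N)-2\rho N\le|V|-\rho N$.

Restrict the first identity in (7) to the columns in $V$. There the frozen rows vanish, and all other rows agree with those of $K$. Taking Frobenius norms and using (6), we obtain
$$\delta\Bigl(\sum_{i\in R}|b_i|^2\Bigr)^{1/2}\le\sqrt N+\|K\|\Bigl(\sum_{i\in E}|b_i|^2\Bigr)^{1/2}\le\sqrt N+\frac{(1+3\sigma)N}{\sqrt{M\ell}}.$$
If $M\ge C_0$, then $R$ contains the players in (i), so the left side is at least $\delta N\sqrt{\beta/(C_0\ell)}$. For $M$ large in terms of $\rho$ and $\sigma$, and for $N$ large, this is a contradiction. □

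Let $j$ be a uniformly random player, independent of $B$. Let $v^k$ be the vector of cofactors of row $j$ of $A^k$, scaled to unit length (or left equal to $0$ if it vanishes), and multiplied by $\prod\operatorname{sign}(d_i)$ over the players $i\ne j$ who are not frozen at level $k$. The vectors $v^1,\dots,v^n$ do not depend on $B_j$. By Lemma 6, outside an event of probability $o(1)$ they are unit vectors, and:

(8) *if $\mathcal S$ holds and $j$ is fast at all levels, then $K_jv^1,\dots,K_jv^n$ all have the sign of $d_j$.*

LEMMA 8: *For $k<k'$, $\mathbb E\,(v^k\cdot v^{k'})^2\to0$.*

PROOF:
Put $w=v^k$ and $X=(w\cdot v^{k'})^2$. Extend $i_1=j$ to a uniformly random ordering $i_1,i_2,\dots$ of the players, independent of $B$. Let $P_\ell$ be the projection $P_{\{i_1,\dots,i_\ell\}}$ at level $k'$. Since $v^{k'}$ lies in the range of $P_1$,
$$X\le|P_1w|^2\le|P_2w|^2\le\dots\le1.$$

Fix $\rho$ and $\ell$, and write $i=i_{\ell+1}$. Let $\mathcal E$ be the event that $i$ is frozen at level $k$ and fast at level $k'$. Since $X$ is determined by $(B,j)$,
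$$\mathbb E[X\mathbf 1_{\mathcal E}]\ge\frac{\beta}{3n}\,\mathbb EX-o(1).$$
On $\mathcal E$, when $A^{k'}$ is invertible,
$$|P_{\ell+1}w|^2-|P_\ell w|^2=\frac{(K_iP_{\ell+1}w)^2}{|K_iP_{\ell+1}|^2}.$$

On $\mathcal E$, row $i$ of $A^k$ is $e_i^\top$. So $P_{\ell+1}w$ coincides on $\mathcal E$ with a vector computed without using $B_i$. By (3), the probability that $\mathcal E$ holds and the numerator is less than $\rho^2X/N$ is at most $3\rho$. By Lemma 7(ii), the probability that $\mathcal E$ holds and the denominator exceeds $M\ell/N$ is at most $2\rho+C/\ell+o(1)$. Therefore
$$\mathbb E\bigl[|P_{\ell+1}w|^2-|P_\ell w|^2\bigr]\ge\frac{\rho^2}{M\ell}\Bigl(\frac{\beta}{3n}\,\mathbb EX-5\rho-\frac C\ell-o(1)\Bigr).$$

Sum over $\ell\le\ell_0$. The left sides add up to at most $1$. Let $N\to\infty$, and then $\ell_0\to\infty$. Since $\sum1/\ell$ diverges and $\sum1/\ell^2$ converges, we get $\limsup\mathbb EX\le15n\rho/\beta$. As $\rho$ is arbitrary, the lemma follows. □

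We can now finish the proof. Fix $\ell$, and let $\mathcal K$ be the set of levels $k$ at which the $j$th coordinate of $v^k$ satisfies $(v^k_j)^2\le C_0\ell/N$. Put
$$Z=\frac{|\mathcal K|}{n}\,\mathbf 1\{\mathcal S\text{ holds and }j\text{ is fast at all levels}\}.$$
At level $k$, the vector $v^k$ lies in the range of $P_{T+j}$ for any $T$, so $|v^k_j|\le|P_{T+j}\,e_j|$. Lemma 7(i), applied at each level with $T=\{1,\dots,\ell\}$, thus gives
$$\mathbb EZ\ge\beta\bigl(\mathbb P(\mathcal S)-C/\ell\bigr)-o(1).$$

For an upper bound, condition on $j$ and on the rows other than $B_j$. This determines $\mathcal K$ and the vectors $v^k$. The variables $\sqrt N K_jv^k$, $k\in\mathcal K$, are then jointly Gaussian. Their means are at most $\sqrt{C_0\ell}$ in absolute value, and their covariances are $\sigma^2(v^k\cdot v^{k'}-v^k_jv^{k'}_j)$. By Lemma 8, their covariance matrix differs from $\sigma^2I$ by an amount tending to $0$ in probability.

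Up to an error of expectation $o(1)$, the conditional probability that they all have the same sign is therefore at most $2q^{|\mathcal K|}$, where $q<1$ is the standard normal distribution function at $\sqrt{C_0\ell}/\sigma$. By (8),
$$\mathbb EZ\le\frac2n\max_{s\ge0}sq^s+o(1).$$
Combining the two bounds,
$$\limsup_{N\to\infty}\mathbb P(\mathcal S)\le\frac C\ell+\frac{2}{\beta n}\max_{s\ge0}sq^s .$$
The number $q$ does not depend on $n$. Let $n\to\infty$, and then $\ell\to\infty$. This completes the proof of Proposition 4, and with it that of Theorem 1.

## IV. Counting the Unstable Directions

We now prove Theorem 2, with $\gamma$ as in Lemma 5. By Lemma 3 it suffices to consider a sequence of speed rules with $\bigl|\log|d_i|\bigr|\le N^\gamma$. Write $o_P(1)$ for a quantity that tends to $0$ in probability, and $\mathrm i$ for $\sqrt{-1}$. Put $\tau(r)=1+t(\mathrm ir)$.

LEMMA 9: *We have $U=\frac12-\Lambda/\pi+o_P(1)$, where*
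$$\Lambda=\int_0^\infty\Bigl\langle\frac{1/d_i}{\tau(r)+r^2/d_i^2}\Bigr\rangle\,dr .$$

PROOF:
Let $U(\alpha)$ be the fraction of eigenvalues $\lambda$ of $J$ with $|\arg\lambda|<\alpha$, so that $U=U(\pi/2)$. For $|\psi|\le2\pi$,
$$\int_0^\infty\bigl(\log|1-re^{\mathrm i\psi}|-\log^+r\bigr)\frac{dr}r=-2\sum_{m\ge1}\frac{\cos m\psi}{m^2}=-\frac{\pi^2}3+\pi|\psi|-\frac{\psi^2}2 .$$
Apply this to each factor of $p(z)/p(0)=\prod(1-z/\lambda)$, and use the symmetry of the spectrum under conjugation. For $0<\alpha_1<\alpha_2<\pi$ we get
$$\int_0^\infty\bigl(L(re^{\mathrm i\alpha_2})-L(re^{\mathrm i\alpha_1})\bigr)\frac{dr}r=\int_{\alpha_1}^{\alpha_2}(\pi U(\alpha)-\alpha)\,d\alpha.\tag{9}$$

Fix $\varepsilon\in(0,\frac12)$, and consider only angles within $\varepsilon$ of $\pi/2$. For $z=re^{\mathrm i\alpha}$, the ratio of $|a_i(z)|^2$ to $1+r^2/d_i^2$ lies in $[1-\varepsilon,1+\varepsilon]$. By the Cauchy–Schwarz inequality, the reciprocal of the left side of (1) has derivative at least $\sigma^{-2}$ in $t$. Hence $|t(z)-t(\mathrm ir)|\le C\varepsilon$. The envelope theorem gives
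$$\frac{\partial}{\partial\alpha}\Phi(re^{\mathrm i\alpha})=-\Bigl\langle\frac{(r/d_i)\sin\alpha}{t(z)+|a_i(z)|^2}\Bigr\rangle=-\Bigl\langle\frac{(1+O(\varepsilon))\,r/d_i}{\tau(r)+r^2/d_i^2}\Bigr\rangle.\tag{10}$$
The integral of (10) against $dr/r$ is $-\Lambda+O(\varepsilon)$.

Next we replace $L$ by $\Phi$ in (9). Column $i$ of $K^{-1}$ has length $1/|K_ix|$, where $x$ is a unit normal to the other rows. So (3) gives $\|K^{-1}\|\le N^3$ with high probability. On this event and $\Omega$, all eigenvalues satisfy $\bigl|\log|\lambda|\bigr|\le2N^\gamma$. The range $|\log r|>3N^\gamma$ then contributes $o(1)$ to the left side of (9), and by (10) the same is true with $\Phi$ in place of $L$. The remaining range consists of $O(N^\gamma)$ dyadic intervals. By Lemma 5(ii), the replacement changes the integral over them by $o_P(1)$.

It follows that the averages of $U(\alpha)$ over $[\pi/2-\varepsilon,\pi/2]$ and over $[\pi/2,\pi/2+\varepsilon]$ both equal $\frac12-\Lambda/\pi+O(\varepsilon)+o_P(1)$. The number $U$ lies between them, and $\varepsilon$ is arbitrary. □

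It remains to maximize $\Lambda$. The function $\tau$ depends only on the numbers $|d_i|$, so making all speeds positive can only raise $\Lambda$. Assume that they are positive. For $1<s<\sigma^2$, define $r_s>0$ and angles $\varphi_i=\varphi_i(s)\in(0,\pi/2)$ by
$$\sigma^2\bigl\langle(s+r_s^2/d_i^2)^{-1}\bigr\rangle=1,\qquad\tan\varphi_i=\frac{r_s}{d_i\sqrt s}.$$
Then $\langle\sin^2\varphi_i\rangle=1-s/\sigma^2$. By (1), $\tau(r)\le\sigma^2$, and $\tau(r)>s$ exactly when $r<r_s$. Substitute
$$\frac1{\tau(r)+r^2/d_i^2}=\frac1{1+r^2/d_i^2}-\int_1^{\tau(r)}\frac{ds}{(s+r^2/d_i^2)^2}$$
into $\Lambda$, and integrate first over $r$. The result is
$$\frac12-\frac\Lambda\pi=\frac1{2\pi}\int_1^{\sigma^2}\langle\varphi_i+\sin\varphi_i\cos\varphi_i\rangle\,s^{-3/2}\,ds.\tag{11}$$

On $[0,\pi/2]$ we have
$$\varphi+\sin\varphi\cos\varphi\ge\tfrac\pi2\sin^2\varphi.\tag{12}$$
Indeed, the difference vanishes at both endpoints, and its derivative $\cos\varphi\,(2\cos\varphi-\pi\sin\varphi)$ changes sign once, from positive to negative. So (11) is at least
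$$\frac14\int_1^{\sigma^2}\Bigl(1-\frac s{\sigma^2}\Bigr)s^{-3/2}\,ds=\frac12\Bigl(1-\frac1\sigma\Bigr)^2,$$
which is the lower bound in Theorem 2.

Finally, take $d_i=N^{-i/N}$. For each fixed $\varepsilon>0$, the fraction of players with $\varphi_i\in[\varepsilon,\pi/2-\varepsilon]$ is $O(1/\log N)$, uniformly in $s$. Since (12) is an equality at the endpoints, the bound is attained in the limit. This proves Theorem 2.

## V. Discussion

(a) *Each game, taken alone, can almost surely be stabilized.* If all leading principal minors of a real matrix $K$ are nonzero, then there is a real diagonal $D$ such that all eigenvalues of $DK$ are positive (Michael E. Fisher and A. T. Fuller, 1958; see also C. S. Ballantine, 1970). With these constants, $\dot x^i=d_i(\xi^i(x^{-i})-x^i)$ is an uncoupled dynamic, and it is Nash-convergent for all games of our family near the given one. Theorem 1(ii) says that when $\sigma>1$ the players cannot find such speeds from their own payoffs.

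(b) The threshold $\sigma=1$ for equal speeds is due to Robert M. May (1972). Yashar Ahmadian et al. (2015) and Theo Gibbs et al. (2018) use methods from physics to compute limiting spectra of rescaled random matrices. The latter conclude that positive row factors drawn from a fixed distribution leave the threshold unchanged. A. Bradley Duthie (2020) finds in simulations that unequal speeds can help in finite systems. Proposition 4 allows speeds of any sign and size that depend arbitrarily on the player's own row. By (a), it becomes false if they may depend on the whole matrix.

(c) Unequal speeds do not move the threshold, but they do reduce the instability. For the best-reply dynamic, (11) gives the fraction $\pi^{-1}\bigl(\arccos(1/\sigma)-\sqrt{\sigma^2-1}/\sigma^2\bigr)$, in agreement with the circular law. At $\sigma=2$ this is about $19.6$ percent, against $12.5$ percent in Theorem 2.

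(d) Particular learning rules are known to lose stability in large random games; see Tobias Galla and J. Doyne Farmer (2013) and James B. T. Sanders et al. (2018). Galla and Farmer point out that the failure of one rule leaves open the success of another. In the present model, Theorem 1 excludes this for the whole class of dynamics considered by Hart and Mas-Colell.

(e) Tom Johnston et al. (2023) also ask whether an impossibility theorem for uncoupled dynamics is typical, and they reach the opposite answer in a different setting. A simple stochastic dynamic finds a pure equilibrium in nearly all generic finite games that have one, when the players are many relative to the number of actions. That dynamic wanders over pure profiles until it hits an equilibrium, so local stability plays no role.

(f) The proof of Lemma 5(ii) follows Girko's Hermitization method and the usual resolvent argument; see Charles Bordenave and Djalil Chafaï (2012), and R. Brent Dozier and Jack W. Silverstein (2007). The formula for $\Phi$ is the known one for a Gaussian matrix plus an independent diagonal. Bordenave et al. (2014) treat a diagonal made of row sums. Here the dependence on the row is arbitrary. The proof of Lemma 7(ii) borrows the negative second moment identity of Terence Tao and Van Vu (2010), and the use of rectangular submatrices by Mark Rudelson and Roman Vershynin (2016).

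(g) The bounds are uniform over dynamics. So Theorem 1(ii) survives if the players share a random device that is independent of the game. By a union bound, it also survives if an informed observer announces a bounded number of bits.

One may also fix $y=0$, so that the payoff functions are independent across players, and require that $F$ stabilize all games in some neighborhood of the one drawn, as in the theorem of Hart and Mas-Colell. Then $F^i(\cdot\,;u^i)$ vanishes near $0$ on the hyperplane $\{K_ix=0\}$, so again $J=-DK$, and Proposition 4 applies.

(h) We have not treated $\sigma=1$, multidimensional strategies, or priors under which $y$ is informative about $B$, such as independent intercepts $K_iy$. We do not know whether Theorem 2 holds without its restriction on the speeds. Dynamics with auxiliary state variables are also outside our scope. They can stabilize equilibria that the dynamics studied here cannot; see Jeff S. Shamma and Gürdal Arslan (2005) and Sarah A. Toonsi and Shamma (2025).

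## APPENDIX

We prove Lemma 5. The difficulty is that the diagonal entry $a_i$ is an arbitrary, and possibly huge, function of row $i$.

PROOF OF LEMMA 5(i):
Define $\varepsilon$ by $\varepsilon^2=4\sqrt N/M$. We may assume that $\varepsilon\le1$, since otherwise the bound is trivial. We have $G\operatorname{diag}(a_i)=I+GB$. So on $\Omega$ the columns of $G$ with $|a_i|>6\sigma$ form a matrix of norm at most $(1+\|G\|)/2$. If $\|G\|>M$, then some column $i$ with $|a_i|\le6\sigma$ has length at least $\varepsilon^{-2}$.

Fix $i$. For all but finitely many $z$ there is a unique vector $w=w(z)$ with $w_i=1$ that is annihilated by all rows of $A(z)$ other than row $i$. It does not depend on $B_i$. Column $i$ of $G$ is $w/(a_i-B_iw)$. We must therefore bound the probability that
$$|a_i|\le6\sigma\quad\text{and}\quad|a_i-B_iw|\le\varepsilon^2|w|.$$

If $|w|\ge1/\varepsilon$, these inequalities give $|K_iw|=|1-B_iw|\le8\sigma\varepsilon|w|$. Apply (3) to the longer of the real and imaginary parts of $w$. The probability of this case is at most $C\varepsilon\sqrt N$.

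If $|w|<1/\varepsilon$, they give $|a_i(z)-B_iw(z)|\le\varepsilon$. Write $z=sz_0$, and call this last event $\mathcal Y_s$. Using two values of $s$ eliminates the speed, because
$$s'a_i(sz_0)-s\,a_i(s'z_0)=s'-s.$$
For $s,s'\in[1,2]$, the event $\mathcal Y_s\cap\mathcal Y_{s'}$ thus implies
$$\bigl|\,s'-s-B_i\bigl(s'w(sz_0)-s\,w(s'z_0)\bigr)\bigr|\le4\varepsilon.$$
Given the other rows, the real part of the expression inside the bars is Gaussian with mean $s'-s$. By (2),
$$\mathbb P(\mathcal Y_s\cap\mathcal Y_{s'})\le\min\{1,\,8\varepsilon/|s-s'|\}\le(8\varepsilon/|s-s'|)^{1/2}.$$
Averaging over independent uniform $s$ and $s'$ gives $\mathbb E[\mathbb P(\mathcal Y_s\mid B)^2]\le C\varepsilon^{1/2}$. Hence $\mathbb P(\mathcal Y_s)\le C\varepsilon^{1/4}$ for uniform $s$.

Summing over $i$, the total probability is at most $CN^{3/2}\varepsilon^{1/4}\le CN^2M^{-1/8}$. □

PROOF OF LEMMA 5(ii):
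In the first two steps $z$ is fixed and $A=A(z)$. For $\eta\ge0$ put
$$L_\eta=\frac1{2N}\log\det(A^*A+\eta^2I),\qquad\Phi_\eta=\max_{t\ge0}\Bigl[\tfrac12\langle\log(t+|a_i|^2)\rangle-\frac{(\sqrt t-\eta)^2}{2\sigma^2}\Bigr].$$
Thus $L_0=L(z)$ and $\Phi_0=\Phi(z)$. Let $H\ge1$ be a number to be chosen later.

*Step 1: The function $\Phi_\eta$.* For $\eta>0$, the maximizer $t_\eta$ is the unique zero of the decreasing function
$$g(t)=\sigma^2\bigl\langle(t+|a_i|^2)^{-1}\bigr\rangle+\eta/\sqrt t-1,$$
and $\eta\le\sqrt{t_\eta}\le\eta+\sigma$. The function $\Phi_\eta$ is continuous at $\eta=0$, and by the envelope theorem
$$\partial_\eta\Phi_\eta=(\sqrt{t_\eta}-\eta)/\sigma^2\in[0,1/\sigma].\tag{A1}$$
The ordered singular values of $A$ differ from the ordered numbers $|a_i|$ by at most $\|B\|$. So on $\Omega$ the number $L_H$ is within $C/H$ of $\frac12\langle\log(H^2+|a_i|^2)\rangle$. The same is true of $\Phi_H$, by the bounds on $t_H$. Hence
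$$|L_H-\Phi_H|\le C/H\quad\text{on }\Omega.\tag{A2}$$

*Step 2: Comparing derivatives.* Let $1/H\le\eta\le H$. Call a random variable *moderate* if, for each $p<\infty$, its $L^p$ norm is at most $C_pH^\kappa$. Here $C_p$ depends only on $p$ and $\sigma$, and $\kappa$ is an absolute constant that may increase from line to line. Write $X\approx Y$ if $\sqrt N(X-Y)$ is moderate. This relation is preserved by averaging, and by multiplication by a moderate variable.

Put
$$R=(A^*A+\eta^2I)^{-1},\qquad m=\frac{\sigma^2}N\operatorname{tr}R,\qquad\bar m=\mathbb Em\le\sigma^2H^2.$$
Let $R^i$ be defined like $R$, with the row $A_i$ deleted. It is independent of $B_i$. With $q_i=A_iR^iA_i^*$, we have
$$R=R^i-\frac{R^iA_i^*A_iR^i}{1+q_i},\qquad RA_i^*=\frac{R^iA_i^*}{1+q_i}.\tag{A3}$$
The matrix $R^i-R$ is positive semidefinite, with rank at most one and norm at most $H^2$. So changing one row changes $m$ by at most $\sigma^2H^2/N$. The rows are independent, and the bounded differences inequality gives $m\approx\bar m$.

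Put $s_i=(R^i)_{ii}$ and $Q_i=1+\bar m+|a_i|^2s_i$. Let $W=\operatorname{diag}(\omega_j)$, where each $\omega_j\in[0,H^2]$ depends only on $B_j$. We claim that
$$\frac{A_iWR^iA_i^*}{Q_i}\approx\frac{\omega_i|a_i|^2s_i+(\sigma^2/N)\operatorname{tr}WR}{Q_i}.\tag{A4}$$
To see this, expand $A_i=a_ie_i^\top-B_i$. One term is exactly $\omega_i|a_i|^2s_i$. For the others, condition on all rows except $B_i$, and note that $B_iW$ does not involve $\omega_i$, since $B_{ii}=0$.

The term $B_iWR^iB_i^\top$ is a Gaussian quadratic form whose matrix has norm at most $H^4$. Hence
$$B_iWR^iB_i^\top\approx\frac{\sigma^2}N\sum_{j\ne i}\omega_j(R^i)_{jj}\approx\frac{\sigma^2}N\operatorname{tr}WR.$$
For the two cross terms, we have $|R^ie_i|^2\le H^2s_i$. So the Gaussian variables $e_i^\top R^iB_i^\top/\sqrt{s_i}$ and $B_iWR^ie_i/\sqrt{s_i}$ are both $\approx0$. Their coefficients in (A4) have modulus at most $H^2|a_i|\sqrt{s_i}/Q_i\le H^2$. This proves (A4).

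With $W=I$, (A4) gives $(1+q_i)/Q_i\approx1$. The reciprocal $Q_i/(1+q_i)$ is moderate, because $|a_i|^2s_i\le2q_i+2H^2|B_i|^2$. So $Q_i/(1+q_i)\approx1$ as well. The first identity in (A3) now yields
$$R_{ii}=s_i-\frac{|\bar a_is_i-e_i^\top R^iB_i^\top|^2}{1+q_i}\approx s_i-\frac{|a_i|^2s_i^2}{Q_i}=\frac{(1+\bar m)s_i}{Q_i}.\tag{A5}$$

Choose
$$\omega_i=\frac{1+\bar m}{\bar t+|a_i|^2},\qquad\text{where }\bar t=\eta^2(1+\bar m)^2.$$
Then $\omega_i\le H^2$ and $\omega_i|a_i|^2\le1+\bar m$. By (A3)–(A5),
$$A_iWRA_i^*\approx\frac{\omega_i|a_i|^2R_{ii}}{1+\bar m}+\frac{(\sigma^2/N)\operatorname{tr}WR}{1+q_i}.$$
From $R(A^*A+\eta^2I)=I$ and (A3) we have the exact identities
$$\operatorname{tr}W=\eta^2\operatorname{tr}WR+\sum_iA_iWRA_i^*,\qquad\sum_i\frac1{1+q_i}=\eta^2\operatorname{tr}R .$$
Combining the last two displays gives
$$\langle\omega_i\rangle\approx\Bigl\langle\omega_iR_{ii}\Bigl(\eta^2(1+\bar m)+\frac{|a_i|^2}{1+\bar m}\Bigr)\Bigr\rangle=\langle R_{ii}\rangle\approx\frac{\bar m}{\sigma^2}.$$
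Since $\bar m/(1+\bar m)=1-\eta/\sqrt{\bar t}$, this says that $g(\bar t)\approx0$.

Both $\sqrt{\bar t}$ and $\sqrt{t_\eta}$ are at most $CH$. In that range, the derivative of $g$ with respect to $\sqrt t$ is at most $-cH^{-3}$. Hence $\sqrt{\bar t}\approx\sqrt{t_\eta}$, and
$$\partial_\eta L_\eta=\frac{\eta m}{\sigma^2}\approx\frac{\sqrt{\bar t}-\eta}{\sigma^2}\approx\partial_\eta\Phi_\eta.\tag{A6}$$

*Step 3: Removing the regularization.* All the estimates above are uniform in $z$, which we now take to be random. Let $\eta=1/H$. For $x\ge0$ we have $\log(1+x)\le\frac x{1+x}\bigl(1+\log(1+x)\bigr)$. Applying this with $x=\eta^2/\lambda$, for each eigenvalue $\lambda$ of $A^*A$, gives
$$0\le L_\eta-L_0\le\tfrac12\,\eta\,(\partial_\eta L_\eta)\bigl(1+\log(1+\|G\|^2)\bigr).$$
By (A1) and (A6), $\eta\,\partial_\eta L_\eta$ has $L^2$ norm at most $C(H^{-1}+H^\kappa N^{-1/2})$. By part (i), the last factor, multiplied by $\mathbf 1_\Omega$, has $L^2$ norm at most $C\log N$. The Cauchy–Schwarz inequality thus bounds $\mathbb E[\mathbf 1_\Omega(L_{1/H}-L_0)]$. Also, $|\Phi_{1/H}-\Phi_0|\le1/H$ by (A1).

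Integrate (A6) from $1/H$ to $H$, and add (A2) and these two bounds. We obtain
$$\mathbb E\bigl[\mathbf 1_\Omega|L_0-\Phi_0|\bigr]\le C\bigl(H^{-1}+H^\kappa N^{-1/2}\bigr)\log N .$$
Taking $H=N^{1/(2\kappa+2)}$ proves the claim for any $\gamma<1/(4\kappa+4)$. □
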